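# Geometric Separation and the Traveling Salesman Theorem for Ahlfors Regular Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Kutyniok proved that $\ell_1$ minimization separates points from a smooth curve at fine scales. We determine which geometric quantity governs the separation error, for a weighted, translation-invariant variant of their method with a fixed number of directions. The curvelike object is any Ahlfors regular measure whose support has diameter one, and the number of directions must be large in terms of its regularity constant. For one-dimensional measures, one plus the sum over all scales of the squared normalized errors is comparable to *the length of the shortest curve containing the support*. In every dimension and codimension, it is comparable to one plus the square sum of Tolsa's flatness coefficients. Finitely many point masses may be present, in which case the constants also depend on them. Without them, the errors satisfy a Carleson condition if and only if the measure is uniformly rectifiable. The main step is an inverse theorem: a regular measure whose directional coefficients are as sparse as those of a plane has support close to a union of planes.

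## 1. Introduction

Matter in the universe collects in clusters, filaments and sheets, and astronomers would like a separate map of each. Starck, Elad and Donoho [15] split images into such components by minimizing $\ell_1$ norms over geometrically different frames. Donoho and Kutyniok [7, 8] explained this success in a model problem: for points and a smooth planar curve, the relative error tends to zero at fine scales.

Their work leaves open what the algorithm regards as a curve. How does its error depend on the geometry of the object? If the error is small, must a curve really be there? We answer both questions by one two-sided estimate.

### 1.1 Singularities and Rectifiability

Fix integers $1\le k<d$. A measure $\mu$ on $\mathbb R^d$ with support $E$ is *$k$-regular with constant $A$* if
$$A^{-1}r^k\le\mu(B(x,r))\le Ar^k\qquad(x\in E,\ 0<r\le\operatorname{diam}E).$$
This condition concerns size only. For $k=1$ it admits circles as well as Cantor dusts. A regular measure is *uniformly rectifiable* [4] if a fixed fraction of the mass of each such ball lies on the image of a $k$-dimensional ball of radius $r$ under a map with fixed Lipschitz constant.

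Flatness is measured by the coefficients of Jones [11] and Tolsa [17]:
$$\beta(x,r)=\inf_\pi\sup_{y\in E\cap B(x,r)}\frac{\operatorname{dist}(y,\pi)}r,\qquad \alpha(x,r)=\inf_{c\ge0,\,\pi}\ \sup_\varphi\frac{\big|\int\varphi\,d(\mu-c\mathcal H^k|_\pi)\big|}{r^{k+1}}.$$
Here $\pi$ is an affine $k$-plane, and $\varphi$ is $1$-Lipschitz and vanishes outside $B(x,r)$. We write $\Lambda(E)\in[0,\infty]$ for the infimal length of a curve containing $E$.

### 1.2 Minimum $\ell_1$ Decomposition and Earlier Results

The cluster coherence method of [7, 8] has been extended to thresholding [12], to other dictionaries and piecewise linear singularities [9], and to $\alpha$-shearlets [5]. These results give sufficient conditions for separation, for smooth or piecewise flat objects. We know of no earlier two-sided geometric estimate of the error.

Geometric measure theory offers many descriptions of rectifiability by flatness coefficients and linear square functions [1, 4, 11, 17]. The quantity studied here is instead the output of a nonlinear and nonlocal optimization. Donoho [6] presented directional wavelets and Jones's multiscale geometry as two approaches to filamentary structure. Our results connect them.

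### 1.3 A Geometric Separation Problem

We observe
$$f=\mathcal P+\mu,\tag{1}$$
where $\mathcal P$ is a finite real combination of point masses, and $\mu$ is $k$-regular with $\operatorname{diam}E=1$. The points may lie on $E$. We do not assume that $E$ is connected or has tangents.

### 1.4 Two Geometric Frames

Choose a smooth $w\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}w(2^{-j}t)^2=1$ for $t>0$. Put $\hat F(\xi)=w(|\xi|)$ and $F_j=2^{jd}F(2^j\cdot)$.

Let $L\ge8$ be a power of two, and let $\Omega$ be a maximal $1/L$-separated subset of the unit sphere. Fix a smooth $u\ge0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set
$$u_\omega(\xi)=\sum_\pm u\big(L\big|\xi/|\xi|\pm\omega\big|\big),\qquad p_\omega=u_\omega\Big(\sum_{\omega'\in\Omega}u_{\omega'}^2\Big)^{-1/2}.$$
We use two translation-invariant tight frames.

- *Radial wavelets:* all translates of the $F_j$.
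- *Curvelets of fixed aspect ratio $L$:* all translates of $\gamma_{j,\omega}=2^{jd}\gamma_\omega(2^j\cdot)$, where $\hat\gamma_\omega=\hat Fp_\omega$.

Write $\Gamma_jg=(\gamma_{j,\omega}*g)_{\omega\in\Omega}$, $|\Gamma_jg|=\sum_\omega|\gamma_{j,\omega}*g|$ and $\Gamma=\Gamma_0$. At scale $j$ we minimize over finite signed measures:
$$\text{(SEP)}\qquad \sigma_j\in\operatorname{argmin}_\sigma\ \|\sigma\|+\lambda\|\Gamma_j(f-\sigma)\|_1,\qquad\lambda=\kappa L^{k+1-d}.$$
Here $\|\sigma\|$ is the total variation, and $\kappa$ is a constant fixed in Section 2.1. Minimizers exist by weak* compactness and Fatou's lemma, and our results hold for every choice of them.

The wavelet component is $W_j=F_j*\sigma_j$, and the curvelet component is $C_j=F_j*f-W_j$. The problem involves $f$ only through $F_j*f$. As in [7, 8], it penalizes the curvelet analysis coefficients. The wavelets enter through synthesis coefficients with free positions, as in [2].

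The errors of the two components are opposite, and we measure them by
$$\mathrm{err}_j^2=2^{-j(d-k)}\|W_j-F_j*\mathcal P\|_2^2 .$$
The normalization reflects that $\|F_j*\mu\|_2^2$ has order $2^{j(d-k)}$ for a smooth $k$-dimensional surface.

### 1.5 Outline

Section 2 localizes the cluster coherence argument and derives sparsity from minimality. Section 3 proves the inverse theorem and the main results. In the planar case with $\mathcal P=0$ and $L\ge L_1(A)$, they give
$$1+\sum_{j\ge0}2^{-j}\|W_j\|_2^2\ \asymp\ \Lambda(E),$$
with constants depending on $A$ and $L$. Throughout, constants may also depend on $d,k,w,u$.

## 2. General Component Separation

### 2.1 Cluster Coherence

Suppose $\hat g=s\,p_\omega$ with $s\in C_c^\infty(\mathbb R^d\setminus\{0\})$. The usual integration by parts [16, Ch. IX] gives, for every $n$,
$$|g(x)|+\frac{|\partial_vg(x)|}{|\omega\cdot v|+|v|/L}\le C_{s,n}\,L^{1-d}\Big(1+|\omega\cdot x|+\frac{|x|}L\Big)^{-n},\tag{2}$$
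uniformly in $L$, $\omega$ and $v\neq0$. In particular $\|\gamma_\omega\|_1\le C$. Taking $s=1$ on the support of $\hat F$ gives Schwartz functions $\tilde\gamma_\omega$ with
$$\gamma_\omega=\tilde\gamma_\omega*F,\qquad F=\sum_\omega\tilde\gamma_\omega*\gamma_\omega.\tag{3}$$

For a $k$-dimensional subspace $V$ with orthogonal projection $\Pi_V$, define the cluster
$$\mathcal S(V)=\{\omega\in\Omega:|\Pi_V\omega|\le4/L\}.$$
It has $O(L^{d-1-k})$ elements. Hence we can fix $\kappa>0$, independently of $L$ and $V$, so that
$$\lambda\sum_{\omega\in\mathcal S(V)}\|\gamma_\omega\|_1\le\tfrac12.\tag{4}$$
The left side is our weighted counterpart of the cluster coherence in [7].

To *rescale at $(x,j)$* means to push all measures forward by $y\mapsto2^j(y-x)$ and multiply them by $2^{jk}$. This preserves regularity constants and turns minimizers at scale $j+i$ into minimizers at scale $i$. The function $W_j$ becomes $2^{-j(d-k)}W_j(x+2^{-j}\cdot)$.

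### 2.2 Local Separation by $\ell_1$ Minimization

The estimate in [7, Proposition 1] is global. We need one that holds at each position. Fix $N=6d^2$.

**Proposition 1.** *Let $\sigma$ solve (SEP) at scale $0$ for a finite signed measure $f$. For every $y\in\mathbb R^d$ and every $k$-dimensional subspace $V$,*
$$|\sigma|(B(y,1))+|W_0(y)|\le C_L\sum_{\omega\notin\mathcal S(V)}\int\frac{|\gamma_\omega*f(z)|}{(1+|z-y|)^N}\,dz.$$

*Proof.* Let $\chi(x)=(1+s|x-y|)^{-N}$ and $p=\int\chi\,d|\sigma|$. We have
$$|\chi(x)-\chi(x')|\le\big((1+s|x-x'|)^N-1\big)\chi(x').$$
By dominated convergence, we can therefore choose $s=s(L)\in(0,1)$ so that $\lambda\|\Gamma(\chi\sigma)-\chi\Gamma\sigma\|_1\le p/8$. Comparing $\sigma$ with $(1-\chi)\sigma$ gives
$$\begin{aligned}p&\le\lambda\|\Gamma(f-\sigma)+\Gamma(\chi\sigma)\|_1-\lambda\|\Gamma(f-\sigma)\|_1\\&\le\tfrac p8+\lambda\|(1-\chi)\Gamma(f-\sigma)+\chi\Gamma f\|_1-\lambda\|\Gamma(f-\sigma)\|_1\\&\le\tfrac p8+\lambda\sum_\omega\int\chi\big(|\gamma_\omega*f|-|\gamma_\omega*(f-\sigma)|\big).\end{aligned}$$
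For $\omega\in\mathcal S(V)$ the integrand is at most $\chi|\gamma_\omega*\sigma|$. By (4) and the choice of $s$, these terms contribute at most $p/2+p/8$. Thus
$$p\le4\lambda\sum_{\omega\notin\mathcal S(V)}\int\chi|\gamma_\omega*f|,$$
which implies the claim. ∎

### 2.3 Sparsity from Minimality

**Definition 1.** A $k$-regular measure $\nu$ with unbounded support is *purely directional* if, for all $j\in\mathbb Z$ and all finite signed measures $h$,
$$\lambda\int\big(|\Gamma_j\nu|-|\Gamma_j(\nu-h)|\big)\le\|h\|.\tag{5}$$

The integrand is dominated by $|\Gamma_jh|$. Condition (5) says that wavelets never lower the cost.

**Proposition 2.** *If $\nu$ is purely directional with regularity constant $A$, then*
$$\int_{B(x,2^{-j}L)}|\Gamma_j\nu|\le KL^{d-1}2^{-jk}\qquad(x\in\mathbb R^d,\ j\in\mathbb Z),\tag{6}$$
*where $K=K(A)$ does not depend on $L$.*

*Proof.* Constants in this proof are independent of $L$. Let $R=ML$, with $M\ge8$ to be chosen, and put
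$$D=\sup_{x,j}\ \lambda(2^{-j}R)^{-k}\int_{B(x,2^{-j}R)}|\Gamma_j\nu|.$$
Regularity gives $D<\infty$. By rescaling, it suffices to estimate the term with $x=0$ and $j=0$.

Take a Schwartz function $0\le\chi_0\le1$ with spectrum in the unit ball and $\chi_0\ge1/2$ on $B(0,1)$. Set $\chi=\chi_0(\cdot/R)$. Then (5) with $h=\chi\nu$ gives
$$\lambda\int\chi|\Gamma\nu|\le CAR^k+\lambda\|\Gamma(\chi\nu)-\chi\Gamma\nu\|_1.\tag{7}$$

Let $\nu_\omega=\sum\gamma_{i,\omega'}*\gamma_{i,\omega'}*\nu$, summed over $|i|\le2$ and the boundedly many $\omega'$ within $5/L$ of $\pm\omega$. The Fourier transforms of $\nu_\omega$ and $\nu$ agree near $\operatorname{supp}\hat\gamma_\omega+\operatorname{supp}\hat\chi$. So we may replace $\nu$ by $\nu_\omega$ in the $\omega$-th component of the commutator. Moreover,
$$|\chi(x+z)-\chi(x)|\le C\frac{|z|}R\Big(1+\frac{|z|}R\Big)^{d+1}\Big(1+\frac{|x|}R\Big)^{-d-1}.$$
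By (2), the last term in (7) is therefore at most
$$\frac{C\lambda}M\sum_\omega\int\frac{|\nu_\omega(x)|\,dx}{(1+|x|/R)^{d+1}}\le\frac{C\lambda}M\sum_{|i|\le2}\int\frac{|\Gamma_i\nu(x)|\,dx}{(1+|x|/R)^{d+1}}\le\frac CMDR^k.$$
Hence $D\le CA+CD/M$. A large fixed $M$ gives $D\le2CA$, and (6) follows from the value of $\lambda$. ∎

## 3. Geometric Separation and Rectifiability

### 3.1 Main Results

**Theorem 1.** TRAVELING SALESMAN THEOREM FOR $\ell_1$ SEPARATION. *For every $A$ there is $L_1(A)$ such that the following holds for $L\ge L_1(A)$. Let $f=\mu$ be $k$-regular with constant $A$ and $\operatorname{diam}E=1$.*

*(a) For $0\le J\le\infty$,*
$$1+\sum_{j=0}^J\mathrm{err}_j^2\ \asymp\ 1+\sum_{j=0}^J\int\alpha(x,2^{-j})^2\,d\mu(x).$$

*(b) If $k=1$, then $1+\sum_{j\ge0}\mathrm{err}_j^2\asymp\Lambda(E)$.*

*(c) The measure $\mu$ is uniformly rectifiable if and only if*
$$\sup_{x\in E,\ r>0}\ r^{-k}\sum_{j\ge0,\ 2^{-j}\le r}2^{-j(d-k)}\int_{B(x,r)}|W_j|^2<\infty.$$

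*The constants in (a) and (b) depend on $A$ and $L$, but not on $J$ or otherwise on $\mu$.*

**Theorem 2.** SEPARATION FROM POINTS. *For $\mu$ and $L$ as in Theorem 1 and $f=\mathcal P+\mu$ as in (1), statements (a) and (b) hold with constants that also depend on $\mathcal P$. In particular, for $k=1$, the separation errors are square summable if and only if $E$ lies on a curve of finite length.*

A ball $B(x,r)$ with $x\in E$ is *$\varepsilon$-good* if there is a union $Z$ of $k$-planes such that $E\cap B(x,r)$ lies within $\varepsilon r$ of $Z$, and $Z\cap B(x,r)$ lies within $\varepsilon r$ of $E$. Otherwise it is *$\varepsilon$-bad*. A function $q(x,t)\ge0$ is *Carleson* if
$$\int_0^r\int_{B(x_0,r)}q\,d\mu\,\frac{dt}t\le Cr^k\qquad(x_0\in E,\ r\le\operatorname{diam}E).$$

We use four published results on regular measures. In each, the constants of the conclusion depend only on those of the hypothesis. In the last two, $\operatorname{diam}E=1$.

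- **(DS)** There is $\varepsilon_0(A)>0$ such that $\mu$ is uniformly rectifiable if the indicator of the $\varepsilon_0$-bad balls is Carleson. See [4, Part II, Ch. 3] and, for a single $\varepsilon_0$, also [1, Theorem 1.4].
- **(T)** If $\mu$ is uniformly rectifiable, then $\alpha^2$ is Carleson [17].
- **(AV)** For $\varepsilon$ small in terms of $A$,
$$\sum_{j\ge0}\mu\{x:B(x,2^{-j})\text{ is $\varepsilon$-bad}\}\lesssim1+\sum_{j\ge0}\int\beta(x,2^{-j})^2d\mu.$$
This follows from [1, Theorem 1.4], whose averaged coefficients are dominated by $\beta$.
- **(J)** If $k=1$, then $\Lambda(E)\asymp1+\sum_{j\ge0}\int\beta(x,2^{-j})^2d\mu$ [11, 14].

### 3.2 An Inverse Theorem for Curvelet Sparsity

Every $k$-plane satisfies (6) with $K$ independent of $L$. The following converse is the central step. The reason behind it is that (6) forces the filtered measure to vary continuously along planes, while regularity prevents it from fading out gradually. A similar tension underlies Cohen's idempotent theorem [3].

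**Proposition 3.** *For all $A,K,\varepsilon>0$ there is $L_*$ with the following property. If $L\ge L_*$ and $\nu$ is $k$-regular with constant $A$, has unbounded support $E\ni0$ and satisfies (6), then $B(0,L)$ is $\varepsilon$-good.*

*Proof.* Suppose there are counterexamples along a sequence $L\to\infty$. We suppress the index and pass to subsequences freely. Constants are independent of $L$.

**Step 1: A representation of bounded mass.** Take a Schwartz function $\phi\ge0$ with $\phi\ge1$ on $B(0,1)$ and spectrum in the unit ball. Take a real Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball, and put
$$\Psi=\phi-\phi*2^{-qd}\psi(2^{-q}\cdot),\qquad G=\Psi*\nu.$$
The second term of $\Psi$ contributes $O(A2^{-q(d-k)})$ to $G$. For $q=q(A)$ large and $c=1/(2A)$, we obtain
$$G\ge c\ \text{ on }E,\qquad|G(x)|\le\frac C{1+\operatorname{dist}(x,E)},\qquad|\nabla G|\le C.\tag{8}$$
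The spectrum of $\Psi$ lies in $2^{-q}\le|\xi|\le1$, so
$$G=\sum_{j=-q}^0\sum_\omega(\Psi*\gamma_{j,\omega})*(\gamma_{j,\omega}*\nu).$$

On the triples $z=(j,\omega,b)$ define
$$dm(z)=L^{1-d}(1+|b|/L)^{-d-1}|\gamma_{j,\omega}*\nu(b)|\,db.$$
By (6), $\|m\|\le C$. We have $G=\int a_z\,dm(z)$, where
$$a_z(x)=\pm L^{d-1}(1+|b|/L)^{d+1}(\Psi*\gamma_{j,\omega})(x-b).$$
For $|x|\le10L$, estimate (2) gives
$$|a_z(x)|+\frac{|\partial_va_z(x)|}{|\omega\cdot v|+|v|/L}\le\frac C{(1+|\omega\cdot(x-b)|)^2}.\tag{9}$$

**Step 2: Covering by boundedly many planes.** We show, by downward induction on $l=d,\dots,k$, that $E\cap B(0,4L)$ lies within bounded distance of boundedly many $l$-planes. This is trivial for $l=d$.

Let $l>k$, and let $X\subset E\cap B(0,4L)$ lie within bounded distance of an $l$-plane $\pi$ with direction space $U$. For each $x\in X$ there is $v\in U$ with $|v|\le M$ and $|G(x+v)|\le c/2$, where $M$ is a large constant. Otherwise (8) and lower regularity would give $\nu(B(x,2M))\gtrsim M^l$, contradicting upper regularity. Hence
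$$\frac c2\le G(x)-G(x+v)\le C\int\frac{|\Pi_U\omega|+1/L}{(1+|\omega\cdot(x-b)|)^2}\,dm.$$
For a small constant $t>0$ and all large $L$, it follows that
$$m\{z:|\Pi_U\omega|\ge t,\ |\omega\cdot x-\omega\cdot b|\le1/t\}\ge t\qquad(x\in X).$$

The second condition describes a slab in the variable $(\omega,\omega\cdot b)\in\mathbb R^{d+1}$. Slabs have finite VC dimension, so the net theorem [10] applies. It says that, for any probability measure, a sample whose size depends only on $d$ and $\tau$ meets all slabs of measure at least $\tau$ with positive probability.

Apply this to the normalized restriction of $m$ to $\{|\Pi_U\omega|\ge t\}$. We find that $X$ is covered by boundedly many sets $\{x:|\omega\cdot(x-b)|\le1/t\}$ with $|\Pi_U\omega|\ge t$. The part of $X$ in each of these lies within bounded distance of an $(l-1)$-plane in $\pi$. This completes the induction.

Thus $E\cap B(0,4L)$ is covered by a fixed number of tubes
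$$T_i=\{x\in B(0,4L):\operatorname{dist}(x,\pi_i)\le T\},$$
where the $\pi_i$ are $k$-planes, $T$ is constant, and each tube is nonempty. For $i\ne i'$ put
$$\Delta_{ii'}=\sup\{\operatorname{dist}(x,\pi_{i'}):x\in\pi_i\cap B(0,5L)\}.$$
If some $\Delta_{ii'}$ is bounded along a subsequence, we discard $\pi_i$ and enlarge $T$. After finitely many such steps, all $\Delta_{ii'}\to\infty$. Then for fixed $T'$,
$$\mathcal H^k\{x\in\pi_i\cap B(0,5L):\operatorname{dist}(x,\pi_{i'})\le T'\}=o(L^k).\tag{10}$$
Indeed, if this set is nonempty, the affine map from $\pi_i$ to the normal displacement from $\pi_{i'}$ has slope at least $(\Delta_{ii'}-T')/(10L)$. So the set lies in a strip of width $o(L)$.

**Step 3: Continuity along each plane.** Fix $i$, and let $V$ be the direction space of $\pi_i$. We may assume that $\pi_i/L$ converges to a plane $\bar\pi_i$. We identify the two by rigid motions tending to the identity. On $\mathcal D=\bar\pi_i\cap B(0,3)$ define
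$$h_L(v)=\max\{|G(Lv+y)|:y\in V^\perp,\ |y|\le T\}.$$
We claim that a subsequence of $h_L$ converges in $L^1(\mathcal D)$ to a continuous function $h$.

For an integer $R\ge1$, define $h_L^R$ in the same way, but with $G$ replaced by the integral of $a_z$ over $\{L|\Pi_V\omega|\le R\}$. By (9), $h_L^R$ is bounded and $CR$-Lipschitz. By a diagonal argument we may assume, for every $R$, that
$$h_L^R\to h^R\ \text{ uniformly},\qquad m\{L|\Pi_V\omega|\le R\}\to m^R.$$
The sequence $m^R$ is increasing and bounded, and (9) gives $\|h^R-h^{R'}\|_\infty\le C|m^R-m^{R'}|$. So $h^R$ converges uniformly to a continuous function $h$. Finally,
$$\int_{\mathcal D}(1+|\omega\cdot(Lv-b)|)^{-2}dv\le\frac C{L|\Pi_V\omega|},$$
whence $\|h_L-h_L^R\|_{L^1(\mathcal D)}\le C/R$. This proves the claim.

**Step 4: The planes have no holes.** Push $L^{-k}\nu$ and $L^{-k}\nu|_{T_i}$ forward by $x\mapsto x/L$, and take weak limits $\bar\nu$ and $\bar\nu_i$. We show that, for $v\in\bar\pi_i\cap B(0,2)$,
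$$h(v)>0\ \Longrightarrow\ v\in\operatorname{supp}\bar\nu_i\ \Longrightarrow\ h(v)\ge c/2.\tag{11}$$
Below, $s>0$ is small, and constants may depend on $v$ and $s$.

Suppose $h(v)>0$. Then $h_L\ge h(v)/2$ on a subset of $B(v,s)\cap\bar\pi_i$ whose measure is bounded below. By (8), for $v'$ in this subset, $Lv'$ lies within a constant $T''$ of $E$. By (10), we may remove those $v'$ for which $Lv'$ is within $T''+T+2$ of another plane. The remaining points yield $\gtrsim L^k$ disjoint unit balls centered on $E$ that miss all other tubes. Each carries mass at least $1/A$ in $T_i$. Hence $\bar\nu_i(B(v,3s))>0$, and the first implication follows.

Suppose $v\in\operatorname{supp}\bar\nu_i$. Then $\nu(T_i\cap B(Lv,sL))\gtrsim L^k$. By upper regularity, the projection of $E\cap T_i\cap B(Lv,sL)$ onto $\pi_i$ contains $\gtrsim L^k$ points that are $1$-separated. At the corresponding points of $\mathcal D$ we have $h_L\ge c$, and $h_L$ is $CL$-Lipschitz by (8). Thus $h_L\ge c/2$ on a subset of $B(v,2s)$ whose measure is bounded below. By Step 3, $\sup_{B(v,2s)}h\ge c/2$. Letting $s\to0$ proves the second implication.

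By (11) and continuity, $\operatorname{supp}\bar\nu_i\cap B(0,2)$ is open and closed in the convex set $\bar\pi_i\cap B(0,2)$. It is therefore empty or the whole set. On $B(0,2)$ we have $\bar\nu_i\le\bar\nu\le\sum_{i'}\bar\nu_{i'}$, so $\operatorname{supp}\bar\nu$ coincides there with a finite union of planes. By regularity, $E/L\to\operatorname{supp}\bar\nu$ locally in Hausdorff distance. Hence $B(0,L)$ is eventually $\varepsilon$-good, a contradiction. ∎

### 3.3 Comparing Errors with Flatness

In this subsection $f=\mu$. Fix a finite $J$. For a ball $B$ of radius $r$ centered on $E$ and a bounded function $q(x,j)\ge0$, put
$$q[B]=r^k+\sum_j\int_Bq(x,j)\,d\mu,\qquad W[B]=r^k+\sum_j2^{-j(d-k)}\int_B|W_j|^2.$$
Both sums run over $0\le j\le J$ with $2^{-j}\le r$. A bounded number of scales contributes only $O(r^k)$ to $q[B]$.

We apply this to $q=\alpha(x,2^{-j})^2$ and to the indicator $\mathrm{bad}(x,j)$ of the event that $B(x,2^{-j})$ is $\varepsilon$-bad. Here $\varepsilon=\varepsilon(A)\le\varepsilon_0(A)/2$ is small enough for (AV) and for Proposition 6. We prove the cycle
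$$W[B]\lesssim\alpha^2[3B],\qquad\alpha^2[B]\lesssim\mathrm{bad}[16B],\qquad\mathrm{bad}[B]\lesssim W[CB],\tag{12}$$
with constants depending on $A$ and $L$ only.

We need a standard observation from [17]. Let $B'\subset B$ be centered on $E$, with radii $r/2$ and $r\le1$. Then $\alpha(B')\le2^{k+1}\alpha(B)$. Suppose that $\alpha(B)\le c_A$, a small constant. Testing against tent functions shows that nearly optimal planes meet the concentric quarter balls and have density $\asymp1$. In particular, optimal planes $\pi,\pi'$ exist. Testing both against $\operatorname{dist}(\cdot,\pi)$ times a cutoff adapted to $B'$ gives
$$\operatorname{dist}(z,\pi)\lesssim\alpha(B)r\quad(z\in\pi'\cap B'),\qquad\angle(\pi,\pi')\lesssim\alpha(B).\tag{13}$$

**Proposition 4.** *We have $W[B]\lesssim\alpha^2[3B]$, and the upper bound in Theorem 1(a) holds.*

*Proof.* Rescale at $(x,j)$, where $x\in E$ and $j\ge0$. In the new coordinates put $\alpha_n=\alpha(0,2^n)$ for $n\le j$ and $\alpha_n=1$ for $n>j$. Let
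$$a=a(x,j)=\sum_{n\ge0}2^{-n}\alpha_n.$$
Let $V$ be the direction space of an optimal plane for $\alpha_0$, or an arbitrary $k$-dimensional subspace if $\alpha_0>c_A$. For unit $v\in V$ and $\varphi\in C_c^2(B(0,2^n))$, we claim that
$$\Big|\int\partial_v\varphi\,d\mu\Big|\lesssim2^{n(k+1)}\|\varphi\|_{C^2}(\alpha_0+\dots+\alpha_n).\tag{14}$$
This is immediate if the sum exceeds $c_A$. Otherwise, by (13), $v$ is within $C(\alpha_0+\dots+\alpha_n)$ of a vector $v'$ parallel to the optimal plane for $\alpha_n$. Since $\partial_{v'}\varphi$ integrates to zero over that plane, (14) follows from the definition of $\alpha_n$.

Let $\omega\notin\mathcal S(V)$ and $v=\Pi_V\omega/|\Pi_V\omega|$. Then $|v\cdot\xi|\ge1/L$ on $\operatorname{supp}\hat\gamma_\omega$. Hence $\gamma_\omega=\partial_v\eta$, with Schwartz bounds on $\eta$ depending only on $L$.

Choose a cutoff $\zeta$ with bounded derivatives that equals $1$ near $E$ and is supported within distance $1$ of $E$. Choose a smooth dyadic partition of unity $(\varphi_n)_{n\ge0}$ with $\varphi_n$ supported in $B(0,2^n)$. Rapid decay gives
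$$\|\varphi_n\zeta\,\eta(z-\cdot)\|_{C^2}\lesssim2^{-n(d+1)}\frac{(1+|z|)^{d+1}}{(1+\operatorname{dist}(z,E))^{2d+2}}.$$
Apply (14) to these functions and sum over $n$. This bounds $|\gamma_\omega*\mu(z)|$ by $Ca$ times the last fraction. Since $N\ge4d+4$, Proposition 1 yields
$$|W_0(y)|\lesssim a\,\frac{(1+|y|)^{d+1}}{(1+\operatorname{dist}(y,E))^{2d+2}}.\tag{15}$$

Return to the original coordinates. Given $y$, average the square of (15) over the $x\in E$ within $2^{-j}$ of a point of $E$ nearest to $y$. Integrating in $y$ gives
$$2^{-j(d-k)}\int_B|W_j|^2\lesssim\int_{3B}a(x,j)^2d\mu(x)\qquad(2^{-j}\le r).$$
The same holds with both balls replaced by $\mathbb R^d$. Now sum over $j$, using Young's inequality for the convolution defining $a$. Coefficients at radii above $\min(r,1)$ contribute a convergent geometric series. ∎

The next argument obtains good balls by compactness, a strategy familiar from [13].

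**Proposition 5.** *If $L\ge L_1(A)$, then $\mathrm{bad}[B]\lesssim W[CB]$.*

*Proof.* Choose $L_1\ge L_*(A,K(A),\varepsilon/10)$, using Propositions 2 and 3. Put
$$e(x,j)^2=2^{jd-2j(d-k)}\int_{B(x,2^{-j})}|W_j|^2.$$
We claim that there is an integer $n=n(A,L)$ such that, for $x\in E$ and $j\ge n$,
$$\max_{|i-j|\le n}e(x,i)\le1/n\quad\Longrightarrow\quad B(x,2^{-j-1}L)\text{ is $\varepsilon$-good}.\tag{16}$$

Otherwise, take a counterexample for each $n$ and rescale it at its pair $(x,j)$. A subsequence of the resulting measures $\mu_n$ converges weakly to a $k$-regular measure $\nu$ with constant $A$ and unbounded support containing $0$. The supports converge locally in Hausdorff distance.

Fix $i\in\mathbb Z$, and let $\sigma_n$ be the rescaled minimizer at scale $i$. By Proposition 1, the functions $F_i*\sigma_n$ obey a uniform polynomial bound. Their spectra lie in a fixed compact set, so they are locally equicontinuous and every subsequential limit is real analytic. By the hypothesis in (16), such a limit vanishes on a ball, and hence everywhere.

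Thus $F_i*\sigma_n\to0$ locally uniformly. By (3), $\Gamma_i(\mu_n-\sigma_n)\to\Gamma_i\nu$ pointwise. For any finite signed measure $h$, comparing $\sigma_n$ with $\sigma_n+h$ gives
$$\lambda\int\big(|\Gamma_i(\mu_n-\sigma_n)|-|\Gamma_i(\mu_n-\sigma_n-h)|\big)\le\|h\|.$$
Dominated convergence yields (5), so $\nu$ is purely directional. By Propositions 2 and 3, $B(0,L)$ is $\varepsilon/10$-good for $\nu$. Then $B(0,L/2)$ is $\varepsilon$-good for $\mu_n$ when $n$ is large. This contradiction proves (16).

By (16) and Chebyshev's inequality, $\mathrm{bad}[B]\lesssim e^2[CB]$. By Fubini's theorem and regularity, $e^2[B]\lesssim W[2B]$. ∎

The remaining inequality is purely geometric. Its proof follows the method of approximating along trees by regular sets [1, 4].

**Proposition 6.** *If $\varepsilon$ is small in terms of $A$, then $\alpha^2[B]\lesssim\mathrm{bad}[16B]$.*

*Proof.* Let $X_j$ be a maximal $2^{-j}$-separated subset of $E$. A node is a pair $(x,j)$ with $x\in X_j$, and its size is $\ell=2^{-j}$. Give each node a parent in $X_{j-1}$ within distance $2\ell$. Keep the nodes in $4B$ at the first scale in the sum, called roots, and their descendants up to scale $J$. The sum in $\alpha^2[B]$ is at most $C\sum\ell^k\alpha(x,2\ell)^2$, taken over these nodes.

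Call $(x,j)$ good if $j\ge4$ and $B(y,16\ell)$ is $\varepsilon$-good for some $y\in E\cap B(x,\ell/2)$. The other nodes satisfy $\sum\ell^k\lesssim\mathrm{bad}[16B]$. The good nodes split into maximal trees, each topped by a root or by a child of a node that is not good. Each node has boundedly many children. So it suffices to prove, for a tree $S$ whose top has size $\ell_S$, that
$$\sum_{(x,j)\in S}\ell^k\alpha(x,2\ell)^2\lesssim\ell_S^k.\tag{17}$$

*An approximating measure.* The function
$$\delta(y)=\min_{(x,j)\in S}\big(|y-x|+2^{-j}\big)$$
is positive, $1$-Lipschitz and at most $2$ on $E$. Choose a maximal family of disjoint balls $B(y_i,\delta_i/10)$ with $y_i\in E$ and $\delta_i=\delta(y_i)$. Partition $E$ into Borel sets with
$$E\cap B(y_i,\delta_i/10)\subset E_i\subset B(y_i,\delta_i/4).$$
Form $\nu$ by spreading the mass $\mu(E_i)\asymp\delta_i^k$ uniformly over a $k$-sphere $S_i$ with center $y_i$ and radius $\delta_i/20$.

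This moves mass from $y$ to $y'$ only if $|y-y'|\le\frac12\min(\delta(y),\delta(y'))$. Let $y\in S_i$. For $t<\delta_i/20$, the ball $B(y,t)$ meets no other sphere. For $t\ge10\delta_i$,
$$\mu(B(y_i,t/2))\le\nu(B(y,t))\le\mu(B(y,2t)).$$
Hence $\nu$ is $k$-regular with a constant $A'$ depending only on $A$.

*Its bad balls.* Let $y\in S_i$ and $t\le\operatorname{diam}\operatorname{supp}\nu$. Call $(y,t)$ exceptional if some $i'$ satisfies $|y-y_{i'}|\le10t$ and $\varepsilon t\le\delta_{i'}\le t/\varepsilon$. Each $i'$ accounts for $d\nu\,dt/t$-measure $O_\varepsilon(\delta_{i'}^k)$. Since the $E_{i'}$ are disjoint, the exceptional set is Carleson.

Suppose $(y,t)$ is not exceptional. If $\delta_i>t/\varepsilon$, then $B(y,t)$ meets only the nearly flat sphere $S_i$ and is $C\varepsilon$-good.

Otherwise $\delta_i<\varepsilon t$. The Lipschitz property then forces $\delta_{i'}<\varepsilon t$ whenever $E_{i'}$ or $S_{i'}$ meets $B(y,3t)$. In that ball, $E$ and $\operatorname{supp}\nu$ are therefore within $\varepsilon t$ of each other. Also, $E\cap B(y,3t)$ lies within $2\varepsilon t+2\ell_S$ of the top of $S$, while regularity makes its diameter $\gtrsim t$. For small $\varepsilon$ this gives $t\le C_A\ell_S$.

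The range $\ell_S<t\le C_A\ell_S$ is Carleson. If $t\le\ell_S$, then $\delta(y)\le t$, so $S$ has a node of size in $(t/2,t]$ within $3t$ of $y$. The good ball attached to this node contains $B(y,3t)$. Hence $B(y,t)$ is $C\varepsilon$-good for $\nu$.

Choose $\varepsilon$ so that $C\varepsilon\le\varepsilon_0(A')$. By (DS) and (T), $\alpha_\nu^2$ is Carleson with a constant depending only on $A$.

*Comparison.* For $(x,j)\in S$, the transport from $\mu$ to $\nu$ gives $\nu(B(x,2\ell))\gtrsim\ell^k$ and
$$\alpha_\mu(x,2\ell)\le\alpha_\nu(x,2\ell)+C\ell^{-k-1}\int_{B(x,4\ell)}\delta\,d\mu.$$
By the Carleson bound, the first terms contribute $O(\ell_S^k)$ to (17). By Cauchy–Schwarz, the second terms contribute at most
$$C\sum_S\ell^{-2}\int_{B(x,4\ell)}\delta^2d\mu.$$
At each scale these balls have bounded overlap. They lie within $6\ell_S$ of the top, and $\delta\le5\ell$ on them. Summing the geometric series in $\ell$ gives $O(\ell_S^k)$, which proves (17). ∎

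### 3.4 The Shortest Curve

*Proof of Theorem 1.* Proposition 4 gives the upper bound in (a). The lower bound follows from (12) with a ball of radius $2$. The constants are independent of $J$, so we may let $J\to\infty$.

For (c), uniform rectifiability and (T) give $\alpha^2[B]\lesssim r^k$, and hence $W[B]\lesssim r^k$. Conversely, the latter bound gives $\mathrm{bad}[B]\lesssim r^k$, and (DS) applies.

For (b), part (a), Proposition 6, (AV) and (J) give $1+\sum\mathrm{err}_j^2\lesssim\Lambda(E)$. For the reverse inequality, let $j\ge1$ and $y\in E\cap B(x,2^{-j})$. Apply (13) along the chain
$$B(x,2^{1-j})\supset B(y,2^{-j})\supset B(y,2^{-j-1})\supset\cdots,$$
stopping if a ball has $\alpha>c_A$. This bounds the distance from $y$ to the first plane, and gives
$$\beta(x,2^{-j})\lesssim\alpha(x,2^{1-j})+\sup_y\sum_{n\ge j}2^{j-n}\alpha(y,2^{-n}).$$
Since $k=1$,
$$\alpha(y,2^{-n})^2\lesssim2^n\int_{B(x,2^{1-j})}\alpha(z,2^{1-n})^2d\mu(z).$$
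Using $(\sum_{n\ge j}2^{j-n}t_n)^2\lesssim\sum_{n\ge j}2^{3(j-n)/2}t_n^2$ and integrating in $x$, we obtain
$$\int\beta(x,2^{-j})^2d\mu\lesssim\sum_{n\ge j}2^{(j-n)/2}\int\alpha(z,2^{1-n})^2d\mu.$$
Sum over $j$, and apply (J) and (a). ∎

### 3.5 Adding Pointlike Structures

*Proof of Theorem 2.* Constants may now depend on $\mathcal P$. Comparison with $\sigma=f$ gives $\|\sigma_j\|\le\|f\|$, so we may ignore finitely many scales.

Rescale at scale $j$, and put $\rho=2^{j/(6d)}$. Now $f$ and the minimizer $\sigma$ have total variation $O(2^{jk})$, the points are $\gtrsim2^j$ apart, and
$$\mathrm{err}_j^2=2^{-jk}\|F*(\sigma-\mathcal P)\|_2^2.$$
The contribution of $\mathcal P$ to the right side of Proposition 1 is at most
$$C2^{jk}(1+\operatorname{dist}(y,\operatorname{supp}\mathcal P))^{-N}.\tag{18}$$
The same bound holds for $|F*\mathcal P(y)|$ and $|\Gamma\mathcal P(y)|$. Note that $2^{jk}\rho^{-N}\le2^{-j}$.

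*Away from the points.* On the region at distance at least $\rho$ from the points, (18) is bounded in both $L^2$ and $L^\infty$. By the proof of Proposition 4, this region contributes at most $C\int a(x,j)^2d\mu+C2^{-jk}$ to $\mathrm{err}_j^2$, with the integral taken in the original coordinates. Also, $|\sigma|(B(y,1))\lesssim1$ for $y$ in this region.

*Near a point.* Say the point mass is $a_0\delta_0$. Write $\sigma=\sigma_{\rm in}+\sigma_{\rm out}$ with $\sigma_{\rm in}=\sigma|_{B(0,\rho)}$, and put
$$H=\sigma_{\rm in}-a_0\delta_0,\qquad g=f-a_0\delta_0-\sigma_{\rm out}.$$
The function $F*F/\|F\|_2^2=\sum_\omega\gamma_\omega*\gamma_\omega/\|F\|_2^2$ has modulus at most $1$ and equals $1$ at the origin. Since $k\ge1$, (2) lets us assume $L_1$ so large that $\|\gamma_\omega\|_\infty\le\lambda\|F\|_2^2/2$. Testing $\sigma_{\rm in}$ against this function gives
$$\|\sigma_{\rm in}\|\ge|a_0|-\tfrac\lambda2\|\Gamma H\|_1.$$
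On the other hand, comparing $\sigma$ with $\sigma_{\rm out}+a_0\delta_0$ gives
$$\|\sigma_{\rm in}\|+\lambda\|\Gamma g-\Gamma H\|_1\le|a_0|+\lambda\|\Gamma g\|_1.$$
Since $|s-t|\ge|s|+|t|-2\min(|s|,|t|)$, these combine to
$$\|\Gamma H\|_1\le4\int_{B(0,2\rho)}|\Gamma g|+4\int_{B(0,2\rho)^c}|\Gamma H|.$$

The last integral is $O(1)$ by rapid decay. On $B(0,2\rho)$, both $\Gamma g$ and $F*(\sigma-\mathcal P-H)$ are bounded. Indeed, $\mu$ and $\sigma_{\rm out}$ have bounded mass on unit balls, except near the other points, and those are at distance $\gtrsim2^j$.

Hence $\|\Gamma H\|_1\lesssim\rho^d$, and (3) gives $|F*(\sigma-\mathcal P)|\lesssim\rho^d$ on $B(0,\rho)$. This ball contributes $O(2^{-jk}\rho^{3d})=O(2^{-j/2})$ to $\mathrm{err}_j^2$. That is summable, so the upper bound in (a) follows.

*The lower bound.* Define $e(x,j)$ using $W_j-F_j*\mathcal P$ in place of $W_j$. Call $(x,j)$ remote if, in the original coordinates, $\operatorname{dist}(x,\operatorname{supp}\mathcal P)\ge2^{-j}\rho$. After rescaling at a remote pair, (18) is $O(2^{-j}(1+|y|)^N)$, and the same holds at each fixed neighboring scale.

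The points therefore preserve the polynomial bound in the proof of (16) and vanish in the limit. So (16) holds for remote pairs, with $n$ now depending on $\mathcal P$. The other pairs have total measure
$$\sum_j\mu\{x:(x,j)\text{ is not remote}\}\lesssim\sum_j2^{-jk(1-1/(6d))}<\infty.$$
Chebyshev's inequality and Proposition 6 now give the lower bound in (a). Statement (b) follows from (a) and Theorem 1. ∎

## 4. Conclusion

For Ahlfors regular objects, the accumulated error of (SEP) is a geometric quantity. In dimension one it gives, up to constants, the length of the shortest curve through the object, and in every dimension it detects uniform rectifiability. The upper bound comes from a local form of cluster coherence. The lower bound holds because a regular measure that needs no wavelets is as sparse as a plane, and such sparsity leaves no room for ends or holes.

Our results concern curvelets of fixed aspect ratio, and we make no claim for the parabolic dictionaries of [7, 8]. We do not know whether $L$ can be chosen independently of $A$, or what should replace the theorem for measures that are not regular.

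## References

[1] J. Azzam and M. Villa, Quantitative comparisons of multiscale geometric properties, *Anal. PDE* 14 (2021); arXiv:1905.00101.

[2] E. J. Candès and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Comm. Pure Appl. Math.* 67 (2014).

[3] P. J. Cohen, On a conjecture of Littlewood and idempotent measures, *Amer. J. Math.* 82 (1960).

[4] G. David and S. Semmes, *Analysis of and on Uniformly Rectifiable Sets*, Amer. Math. Soc., 1993.

[5] V. T. Do and A. Goeßmann, An asymptotic analysis of separating pointlike and $C^\beta$-curvelike singularities, arXiv:2107.01949.

[6] D. L. Donoho, Emerging applications of geometric multiscale analysis, *Proc. ICM 2002*, Vol. I, 209–233.

[7] D. L. Donoho and G. Kutyniok, Geometric separation using a wavelet-shearlet dictionary, *Proc. SampTA*, 2009.

[8] D. L. Donoho and G. Kutyniok, Microlocal analysis of the geometric separation problem, *Comm. Pure Appl. Math.* 66 (2013).

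[9] K. Guo and D. Labate, Geometric separation of singularities using combined multiscale dictionaries, *J. Fourier Anal. Appl.* 21 (2015).

[10] D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[11] P. W. Jones, Rectifiable sets and the traveling salesman problem, *Invent. Math.* 102 (1990).

[12] G. Kutyniok, Geometric separation by single-pass alternating thresholding, *Appl. Comput. Harmon. Anal.* 36 (2014).

[13] F. Nazarov, X. Tolsa and A. Volberg, On the uniform rectifiability of AD-regular measures with bounded Riesz transform operator: the case of codimension 1, *Acta Math.* 213 (2014).

[14] K. Okikiolu, Characterization of subsets of rectifiable curves in $\mathbb R^n$, *J. London Math. Soc.* 46 (1992).

[15] J.-L. Starck, M. Elad and D. L. Donoho, Redundant multiscale transforms and their application for morphological component separation, *Adv. Imaging Electron Phys.* 132 (2004).

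[16] E. M. Stein, *Harmonic Analysis*, Princeton Univ. Press, 1993.

[17] X. Tolsa, Uniform rectifiability, Calderón–Zygmund operators with odd kernel, and quasiorthogonality, *Proc. London Math. Soc.* 98 (2009).
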